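\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Av}{\mathrm{Av}}
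\newcommand{\var}{\mathrm{var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}
\title{\textbf{On the robustness of Volterra distances to deformed noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Volterra (Cram\'er) distances and their sliced versions are robust to noise and to deformations. We ask whether they are robust to noise that has been deformed by a map chosen after seeing the data, as happens in image registration. For functions of two or more variables, the answer is no for general deformations, and yes for monotone ones, a class containing the quadratic optimal transport maps. For Gaussian noise on a grid with $n$ cells per side, and slices taken in a $k$-dimensional subspace, the worst-case error in the sliced Volterra $p$-distance changes behavior at $p=4k$. Above this value it has exact order $n^{-1/2-2k/p}$. At or below this value it has order $n^{-1}$ up to a logarithmic factor, and no integral probability metric with a non-constant $C^1$ test function improves on $n^{-1}$. No bounds on the derivatives of the deformation are assumed. The main tool is an integrability theorem for the perimeters of preimages of half-spaces under monotone maps.
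\end{abstract}

\section{Introduction}

Two images are often compared only after one has been warped toward the other. If the images are noisy, the warp is computed from the noise as well as from the signal, and it moves both. A metric used in this way should be insensitive to noise, to deformations, and also to noise that has been deformed.

Leeb \cite{leeb2021} established the first two properties for the Volterra distances. The Volterra $p$-norm $\|f\|_{V^p}$ of a univariate function is the $L^p$ norm of its indefinite integral. A multivariate function $F$ is measured through its one-dimensional projections $\calP_\u F$, and averaging over the direction $\u$ gives the sliced Volterra norm. The cases $p=1,2,\infty$ correspond to the sliced Earth Mover's Distance, the energy distance, and the Kolmogorov distance over half-spaces. The first property is that if $\Psi$ moves no point by more than $\epsilon$, then the push-forward $\Psi_\sharp F$ satisfies
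\begin{align}
\label{eq:leeb}
\|\calP_\u F-\calP_\u\Psi_\sharp F\|_{V^p}\le\min\{C\epsilon\|F\|_{L^p},\ \epsilon^{1/p}\|F\|_{L^1}\}.
\end{align}
The second is that $n$ samples of Gaussian noise of standard deviation $\sigma$ on an interval have Volterra norm $O(\sigma/\sqrt n)$. Both results were extended in \cite{leeb2025}, which treats noise in two variables, and analogues for scale-space metrics appear in \cite{leeb2026}.

This paper concerns the third property. Let $Z$ be Gaussian noise on an $n\times\cdots\times n$ grid in the unit cube of $\R^d$. \emph{How large can the sliced Volterra norm of $\Psi_\sharp Z$ be, when $\Psi$ may depend on $Z$?} For a fixed $\Psi$ and finite $p$, the norm is $O(\sigma n^{-d/2})$. Combining this with \eqref{eq:leeb} gives only the uniform bound $O(\sigma\epsilon+\sigma n^{-d/2})$, which does not tend to zero as the grid is refined.

In one variable there is no difficulty, since an increasing deformation only reparameterizes the indefinite integral and so preserves $\|Z\|_{V^\infty}$. When $d\ge2$, we will see that general $\epsilon$-deformations turn noise into a signal whose size does not decay with $n$. We therefore consider the multivariate counterparts of increasing maps, the \emph{monotone} deformations. These include the smooth optimal transport maps for the quadratic cost \cite{brenier}, and they may compress, stretch and shear by arbitrarily large factors. Our main result is that, when the slicing directions are uniform in a $k$-dimensional subspace $\calU$,
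\begin{align}
\label{eq:intro}
\EE\sup_{\Psi\ \mathrm{monotone}}\|\Psi_\sharp Z\|_{p,\calU}\ \asymp\
\begin{cases}
\sigma n^{-1}\quad\text{up to a logarithmic factor}, & 1\le p\le 4k,\\
\sigma n^{-1/2-2k/p}, & 4k<p\le\infty.
\end{cases}
\end{align}
The exponents do not depend on $d\ge2$. The threshold is $p=4$ for a single projection, $p=8$ for sliced distances between images, and $p=12$ for sliced distances between volumes.

We know of no earlier bound for the quantity in \eqref{eq:intro} that vanishes as $n\to\infty$, but several lines of work are close to it. The effect of pixel noise on Wasserstein distances, without deformation, is analyzed in \cite{lager}. The creation of structure by aligning pure noise is known as ``Einstein from noise'', and has been analyzed for shifts in \cite{balanov} and for Procrustes problems in \cite{yin}. Bounds on the noise collected by Lipschitz functions, or by sets with controlled boundary, go back to \cite{dudley,akt,leighton}, and our probabilistic estimates use the same methods. Those methods do not apply directly, because the preimage of a half-space under a monotone map can have arbitrarily large perimeter. The main new step is to bound the measure of the set of half-spaces for which this happens.

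The paper is organized in the following way.
\begin{enumerate}
\item Section \ref{sec:prelim} defines the distances, the deformations and the noise, and lists the standard estimates that we use.
\item Section \ref{sec:results} states the main result, Theorem \ref{thm:main}, followed by results on the logarithmic factor, on other metrics, and on non-monotone deformations.
\item Section \ref{sec:geometry} states the geometric result, Theorem \ref{thm:geometry}.
\item Sections \ref{sec:proofs} and \ref{sec:proofs_geometry} prove the results of Sections \ref{sec:results} and \ref{sec:geometry}, in that order.
\item Section \ref{sec:conclusion} summarizes the results and what remains open.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

Throughout, $d\ge2$, $Q=(0,1)^d$, $R=\sqrt d+1$, and $0<\epsilon\le1$ is fixed. The ball of radius $R$ about the origin is $\BB_R$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $p$ and $\epsilon$, and $n$ is sufficiently large in terms of the same parameters. We write $|A|$ for Lebesgue measure. The norms $\|\cdot\|_{\ell_q}$ of finite arrays are normalized by the number of entries.

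\subsection{Volterra and sliced Volterra distances}

For $f\in L^1([-R,R])$, let $(\V f)(t)=\int_{-R}^tf$ and $\|f\|_{V^p}=\|\V f\|_{L^p([-R,R])}$. For $F\in L^1(\BB_R)$ and a unit vector $\u$, let $(\calP_\u F)(t)$ be the integral of $F$ over the hyperplane $\la\x,\u\ra=t$.

Fix a subspace $\calU\subset\R^d$ of dimension $k$, where $1\le k\le d$, and let $\eta$ be the uniform probability measure on its unit sphere. The \emph{sliced Volterra norm} is
\begin{align}
\|F\|_{p,\calU}=\left(\int\|\calP_\u F\|_{V^p}^p\,d\eta(\u)\right)^{1/p},
\end{align}
with a supremum over $\u$ when $p=\infty$. Thus $\|F-G\|_{p,\calU}$ is the distance $\mathrm{SV}_{p,\eta}(F,G)$ of \cite{leeb2021}. When $k<d$, it compares the tomographic projections of $F$ and $G$ onto $\calU$. We denote by $\mu$ the finite measure $d\eta(\u)\,dt$ on pairs $(\u,t)$ with $|t|\le R$.

We have $\int_{-R}^R(\V\calP_\u F)(t)\,dt=\int F(\x)(R-\la\x,\u\ra)\,d\x$. Multiplying by $\la\u,\v\ra$ and integrating in $\u$ shows that, for every unit vector $\v\in\calU$,
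\begin{align}
\label{eq:moment}
\left|\int F(\x)\la\x,\v\ra\,d\x\right|\le C\|F\|_{p,\calU}.
\end{align}

\subsection{Monotone deformations}

As in \cite{leeb2021}, an \emph{$\epsilon$-deformation} of $Q$ is a $C^1$ diffeomorphism $\Psi$ of $Q$ onto its image with $|\Psi(\x)-\x|\le\epsilon$. The push-forward is characterized by $\la\Psi_\sharp F,h\ra=\la F,h\circ\Psi\ra$. We call $\Psi$ \emph{monotone} if
\begin{align}
\la\Psi(\x)-\Psi(\y),\x-\y\ra>0\quad\text{for all }\x\ne\y,
\end{align}
and denote the set of monotone $\epsilon$-deformations by $\calM$. For a unit vector $\u$, set
\begin{align}
\psi_\u(\x)=\la\Psi(\x),\u\ra,\qquad A(\u,t)=\{\x\in Q:\psi_\u(\x)\le t\}.
\end{align}
Then $(\V\calP_\u\Psi_\sharp F)(t)$ is the integral of $F$ over $A(\u,t)$.

\subsection{The noise model}

Divide $Q$ into $n^d$ cubes $Q_j$ of side $1/n$, called voxels, with lower corners $j/n$. Let $Z$ equal $\xi_j$ on $Q_j$ and $0$ outside $Q$, where the $\xi_j\sim N(0,\sigma^2)$ are independent. For any function $g$,
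\begin{align}
\label{eq:variance}
\EE\la Z,g\ra^2=\sigma^2\sum_j\Big(\int_{Q_j}g\Big)^2\le\sigma^2n^{-d}\|g\|_{L^2(Q)}^2.
\end{align}
All of our upper bounds hold, with the same proofs, if the variances are unequal and at most $\sigma^2$.

\subsection{Standard estimates}
\label{sec:standard}

We use the following known facts.
\begin{enumerate}
\item[(S1)] \emph{Gaussian concentration} \cite{ledoux}. Let each of $S_1,\dots,S_N$ be the supremum of the absolute value of a bounded centered Gaussian process with standard deviations at most $\nu$. Then $(\EE\max_iS_i^2)^{1/2}\le\max_i\EE S_i+C\nu\sqrt{\log 2N}$.
\item[(S2)] \emph{Kolmogorov's criterion} \cite{ledoux}. Let $B$ be a continuous centered Gaussian process on $\R$ with $\EE|B(s)-B(s')|^2\le|s-s'|$. Its $1/3$-H\"older seminorm $H$ on an interval of length $l$ satisfies $(\EE H^3)^{1/3}\le Cl^{1/6}$.
\item[(S3)] \emph{Entropy of bounded variation} \cite{birman,dutta}. For $0<r\le1$, the functions on $(0,1)^m$ with supremum norm and total variation at most $1$ can be covered by $\exp(C_mr^{-m})$ balls of radius $r$ in $L^1$.
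\item[(S4)] \emph{Lipschitz truncation} \cite{acerbi,ast}. If $h\in W^{1,4}(\R^2/\mathbb Z^2)$ and $M>0$, there is an $M$-Lipschitz function $g$ on the torus with $|\{g\ne h\}|\le CM^{-4}\|\nabla h\|_{L^4}^4$.
\end{enumerate}

\section{Robustness to deformed noise}
\label{sec:results}

This section describes the size of
\begin{align}
\calN_p(n)=\EE\sup_{\Psi\in\calM}\|\Psi_\sharp Z\|_{p,\calU}.
\end{align}

\begin{thm}
\label{thm:main}
Let $d\ge2$ and $1\le k\le d$. If $4k<p\le\infty$, then
\begin{align}
\label{eq:super}
c\,\sigma n^{-1/2-2k/p}\le\calN_p(n)\le C\sigma n^{-1/2-2k/p}.
\end{align}
If $1\le p\le4k$, then
\begin{align}
\label{eq:sub}
c\,\frac{\sigma}{n}\le\calN_p(n)\le C\,\frac{\sigma(\log n)^{5/4}}{n}.
\end{align}
Both lower bounds remain valid if $\calM$ is restricted to gradients of smooth convex functions.
\end{thm}

\begin{rmk}
The threshold can be explained informally as follows. A monotone map that compresses a slab by the factor $\lambda^{-2}$ can give the level sets inside it corrugations of slope $\lambda$. For $1\le\lambda\le n$, these collect noise of size $\sigma\sqrt\lambda/n$. The compressed slab is resolved only by a set of pairs $(\u,t)$ of measure $\lambda^{-2k}$. The resulting norm is $\sigma\lambda^{1/2-2k/p}/n$, which increases with $\lambda$ exactly when $p>4k$. The upper bounds show that no other monotone map does substantially better.
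\end{rmk}

\begin{rmk}
Let $D(F,G)=\inf_{\Psi\in\calM}\|\Psi_\sharp F-G\|_{p,\calU}$ be the distance after registration, for $F\in L^1(Q)$ and $G\in L^1(\BB_R)$. Then
\begin{align}
\EE\sup_{F,G}|D(F+Z,G)-D(F,G)|=\calN_p(n).
\end{align}
The triangle inequality gives one direction, and the choice $F=0$, $G=\Psi_\sharp Z$ gives the other. Theorem \ref{thm:main} thus describes the uniform error that noise causes in the registered distance.
\end{rmk}

\begin{rmk}
The upper bounds extend to all maps with displacement at most $\epsilon$ and $\la\Psi(\x)-\Psi(\y),\x-\y\ra\ge0$, including discontinuous optimal transport maps. Shrinking the domain slightly, mollifying, and averaging with the identity exhibits such a map as an almost everywhere limit of elements of $\calM$. Fatou's lemma then applies.
\end{rmk}

\subsection{The logarithmic factor}

The logarithm in \eqref{eq:sub} cannot always be removed. The next result, together with \eqref{eq:super}, gives the exact order of $\calN_p(n)$ for every $p$ when $k=1$ and $d\ge3$.

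\begin{thm}
\label{thm:logs}
If $d\ge3$ and $p\le4$, then $\calN_p(n)\le C\sigma/n$. If $d=2$, then $\calN_p(n)\ge c\,\sigma\sqrt{\log n}/n$ for every $p$.
\end{thm}

The second assertion is a Gaussian form of the lower bound of Ajtai, Koml\'os and Tusn\'ady \cite{akt}, and we prove it by the method of \cite{ast}.

\subsection{Other metrics and other deformations}

In the range $p\le4k$, changing the metric can gain at most the logarithmic factor.

\begin{prop}
\label{prop:universal}
Let $\|\cdot\|$ be a seminorm on $L^1(\BB_R)$. Suppose that there is an $h\in C^1(\R^d)$, not constant on $Q$, with $|\la F,h\ra|\le\|F\|$ for all $F$. Then $\EE\sup_{\Psi\in\calM}\|\Psi_\sharp Z\|\ge c\,\sigma/n$ for all large $n$, where $c$ and the threshold for $n$ may depend on $h$.
\end{prop}

Finally, monotonicity cannot simply be dropped.

\begin{prop}
\label{prop:general}
If the supremum is taken over all $\epsilon$-deformations, then $\EE\sup_\Psi\|\Psi_\sharp Z\|_{p,\calU}\ge c\,\sigma$.
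\end{prop}

\section{Perimeters of deformed half-spaces}
\label{sec:geometry}

Fix a smooth radial probability density $\phi$ on $\calU$ that is positive on the open unit ball and zero elsewhere, and let $\kappa$ be its one-dimensional marginal. Write $\phi_\delta(\y)=\delta^{-k}\phi(\y/\delta)$ and $\kappa_\delta(t)=\delta^{-1}\kappa(t/\delta)$. For $\Psi\in\calM$, define
\begin{align}
\Lambda_\delta(\u,t;\v)=\int_Q\kappa_\delta(t-\psi_\u)\,|\partial_\v\psi_\u|\,d\x,\qquad
\Lambda_\delta(\u,t)=\inf_{\v\perp\u}\Lambda_\delta(\u,t;\v),
\end{align}
where $\v$ ranges over unit vectors of $\R^d$. By the coarea formula, $\Lambda_\delta(\u,t;\v)$ is the perimeter of $A(\u,t')$ inside $Q$ in the direction $\v$, averaged over $t'$ within $\delta$ of $t$. We also need the volume
\begin{align}
M_\delta(\u,t)=|\{\x\in Q:|\psi_\u(\x)-t|\le2\delta\}|.
\end{align}

\begin{thm}
\label{thm:geometry}
For every $\Psi\in\calM$ and $0<\delta\le1$,
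\begin{align}
\label{eq:strong}
\int\sup_{\v\perp\u}\Lambda_\delta(\u,t;\v)^2\,d\mu\le C,\qquad
\int\Lambda_\delta^{2k}\,d\mu\le C\log^{k-1}(e/\delta).
\end{align}
Moreover, if $\lambda,a>0$ and $\ell=\log(e+1/(\lambda^2\delta))$, then
\begin{align}
\label{eq:weak}
\mu\{\Lambda_\delta>\lambda\}&\le C\lambda^{-2k}\ell^{k-1},\\
\label{eq:weak_volume}
\mu\{\Lambda_\delta>\lambda,\ M_\delta\ge a\}&\le C(\delta/a)\lambda^{-2(k-1)}\ell^{k-1}.
\end{align}
The constant $C$ depends only on $d$ and the choice of $\phi$.
\end{thm}

\begin{rmk}
The first bound in \eqref{eq:strong} holds for each direction separately. Averaging over directions raises the exponent from $2$ to $2k$. The proof builds a hyperplane one point at a time and chooses $\v$ orthogonal to the flat spanned by the points already chosen, which is why the infimum appears. The refinements \eqref{eq:weak} and \eqref{eq:weak_volume} are what remove the logarithms from \eqref{eq:super}.
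\end{rmk}

\section{Proofs from Section \ref{sec:results}}
\label{sec:proofs}

By homogeneity we take $\sigma=1$. For a given $\Psi$ and all real $t$, we write
\begin{align}
X(\u,t)=\int_{A(\u,t)}Z,
\end{align}
so that $\|\Psi_\sharp Z\|_{p,\calU}=\|X\|_{L^p(\mu)}$ for finite $p$. We prove the upper bounds first.

\subsection{The noise in a set of given perimeter}

Call a measurable set $A\subset Q$ a \emph{$\u$-lower set} if $\x-s\u\in A$ whenever $\x\in A$, $s>0$ and $\x-s\u\in Q$. For monotone $\Psi$, each $A(\u,t)$ is a $\u$-lower set. Put
\begin{align}
\Delta=2R/n,\qquad\Per_\v(A)=\Delta^{-1}|A\,\triangle\,(A+\Delta\v)|,
\end{align}
and
\begin{align}
\omega_1(\lambda)=\sqrt\lambda\,\log(e+n/\lambda),\qquad\omega_2(\lambda)=\sqrt\lambda.
\end{align}
The function $\log^2(e+x)$ is concave for $x\ge0$, and hence so is $\lambda\log^2(e+n/\lambda)$ for $\lambda>0$. Thus $\omega_m^2$ and $\omega_m$ are positive and concave on $(0,\infty)$, and therefore increasing and subadditive.

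\begin{prop}
\label{prop:noise}
There is a random variable $\Gamma\ge\|Z\|_{L^1}$ with $\EE\Gamma\le C$ for which the following holds. For every $1\le m\le\min\{2,d-1\}$, all orthonormal $\u,\v_1,\dots,\v_m$, and all $\u$-lower sets $A\subset A'$,
\begin{align}
\label{eq:noise_per}
\Big|\int_AZ\Big|&\le\frac{\Gamma}{n}\,\omega_m\Big(1+\sum_{l=1}^m\Per_{\v_l}(A)\Big),\\
\label{eq:noise_vol}
\Big|\int_{A'\setminus A}Z\Big|&\le\Gamma\left(n^{-1/2}|A'\setminus A|^{1/3}+n^{-1}\right).
\end{align}
\end{prop}

We begin with a discrete version. Let $m\in\{1,2\}$ and $\calI=\{-n,\dots,n\}^m$. For $\s\in[-R,R]^\calI$, let $\TV(\s)=n^{1-m}\sum|s_i-s_{i'}|$, where the sum is over adjacent pairs in $\calI$. Note that $\TV(\s)\le Cn$.

\begin{lem}
\label{lem:chaining}
Let $B_i$, $i\in\calI$, be independent continuous centered Gaussian processes with
\begin{align}
\label{eq:increments}
B_i(-R)=0,\qquad\EE|B_i(s)-B_i(s')|^2\le R|s-s'|/n.
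\end{align}
Let $P(\s)$ be the average of $B_i(s_i)$ over $i\in\calI$. Then $T=\sup_\s n|P(\s)|/\omega_m(1+\TV(\s))$ satisfies $\EE T^2\le C$.
\end{lem}

\begin{proof}
By independence, $P(\s)-P(\s')$ has standard deviation at most
\begin{align}
\label{eq:sd}
Cn^{-(m+1)/2}\|\s-\s'\|_{\ell_1}^{1/2}.
\end{align}
Fix $1\le\lambda\le Cn$ and let $S_\lambda=\{\s:\TV(\s)\le\lambda\}$. Applying (S3) to step functions gives $2^{-j}$-nets $N_j\subset S_\lambda$ in $\ell_1$ with $\log\#N_j\le C(\lambda2^j)^m$. Let $J\ge0$ be the least integer for which $r=2^{-J}\le\lambda/n$. Then $r\ge c\lambda/n$. Chaining through $N_0,\dots,N_J$ gives
\begin{align}
\label{eq:chain}
\EE\max_{N_J}|P|\le Cn^{-(m+1)/2}\sum_{j=0}^J2^{-j/2}(\lambda2^j)^{m/2}\le C\omega_m(\lambda)/n.
\end{align}

To bound the remainder, fix $\s'\in N_J$ and put
\begin{align}
D_i=\sup_s\frac{|B_i(s)-B_i(s_i')|}{\sqrt{r/n}\,(1+|s-s_i'|/r)^{2/3}}.
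\end{align}
Applying (S2) on the intervals $|s-s_i'|\le2^lr$ gives $(\EE D_i^3)^{1/3}\le C\sum_{l\ge0}2^{l/2-2l/3}\le C$. If $\|\s-\s'\|_{\ell_1}\le r$, H\"older's inequality gives $|P(\s)-P(\s')|\le2\sqrt{r/n}\,\|D\|_{\ell_3}$. The supremum over such $\s$ therefore has mean at most $C\sqrt{r/n}$. By (S1), \eqref{eq:sd} and the bound $\log\#N_J\le Cn^m$, the same is true of the maximum of these suprema over $\s'\in N_J$. Since $\sqrt{r/n}\le\sqrt\lambda/n$, we conclude that
\begin{align}
T_\lambda=n\sup_{S_\lambda}|P|/\omega_m(\lambda)
\end{align}
has mean at most $C$.

The Gaussian variables defining $T_\lambda$ have standard deviation at most $Cn^{(1-m)/2}/\omega_m(1)\le C/\log n$. Also $T\le2\max_\lambda T_\lambda$, where $\lambda$ ranges over the powers of $2$ in $[1,Cn]$. Another application of (S1) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
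We may treat each $m$ separately. For an orthogonal matrix $O$, let $Z_O=Z\circ O$. Write points as $(s,\y)\in\R\times\R^{d-1}$, and set $B_\y(s)=\int_{-R}^sZ_O(s',\y)\,ds'$. Voxels have diameter less than $R/n$. Hence $B_\y$ satisfies \eqref{eq:increments}, and the processes attached to $\Delta$-separated points $\y$ are independent. Also $B_\y=0$ for $|\y|\ge R$.

For measurable $\gamma:\R^{d-1}\to[-R,R]$ vanishing on $|\y|\ge R$, put
\begin{align}
I_O(\gamma)=\int B_\y(\gamma(\y))\,d\y,\qquad
\var(\gamma)=\frac1\Delta\sum_{l=1}^m\int|\gamma(\y+\Delta\e_l)-\gamma(\y)|\,d\y,
\end{align}
where the $\e_l$ are coordinate vectors. Define
\begin{align}
\Gamma_1(O)=\sup_\gamma\frac{n|I_O(\gamma)|}{\omega_m(1+\var(\gamma))},\qquad
\Gamma_2(O)=\sup_{\gamma,\gamma'}\frac{|I_O(\gamma)-I_O(\gamma')|}{n^{-1/2}\|\gamma-\gamma'\|_{L^1}^{1/3}+n^{-1}}.
\end{align}

First fix $O$. Let $W=[0,\Delta)^m\times[-R,R]^{d-1-m}$. The translates $W+\Delta(i,0)$, $i\in\calI$, are disjoint and cover $|\y|<R$. For $\w\in W$, apply Lemma \ref{lem:chaining} to the processes $B_{\w+\Delta(i,0)}$, and call the resulting quantities $P_\w$ and $T_\w$. Let $s_i^\w=\gamma(\w+\Delta(i,0))$. Then $I_O(\gamma)$ is a bounded multiple of the average of $P_\w(\s^\w)$ over $W$, and the average of $\TV(\s^\w)$ is at most $C\,\var(\gamma)$. The Cauchy--Schwarz inequality and the concavity of $\omega_m^2$ give
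\begin{align}
\Gamma_1(O)^2\le\frac{C}{|W|}\int_WT_\w^2\,d\w.
\end{align}
Thus $\EE\Gamma_1(O)\le C$. Next, let $H(\y)$ be the $1/3$-H\"older seminorm of $\sqrt n\,B_\y$ on $[-R,R]$. H\"older's inequality gives $\Gamma_2(O)\le\|H\|_{L^{3/2}}$, so $\EE\Gamma_2(O)\le C$ by (S2).

We now take the supremum over $O$. By \eqref{eq:variance}, the Gaussian variables defining $\Gamma_1(O)$ have standard deviation at most $n^{1-d/2}/\omega_m(1)$, and those defining $\Gamma_2(O)$ have standard deviation at most $Cn^{-1/2}$. Both quantities are at most $C/\log n$, because $d\ge m+1$. Each of these variables has the form $\la Z_O,g\ra$, with $|g|\le n$ and $g$ independent of $O$. If $\|O-O'\|\le n^{-2}$, the two rotated copies of a voxel differ in a set of volume at most $Cn^{-d-1}$. Hence
\begin{align}
|\Gamma_i(O)-\Gamma_i(O')|\le n\|Z_O-Z_{O'}\|_{L^1}\le C\|Z\|_{L^1}.
\end{align}
The orthogonal group has an $n^{-2}$-net with at most $n^C$ elements, so (S1) gives $\EE\sup_O\Gamma_i(O)\le C$ for $i=1,2$.

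Finally, choose $O$ with first columns $\u,\v_1,\dots,\v_m$. A non-empty section of $O^{-1}Q$ over $\y$ is an interval, with left endpoint $\alpha(\y)$. The section of $O^{-1}A$ is an initial segment of it, of length $b(\y)$. Set $\alpha=b=0$ where the section of $O^{-1}Q$ is empty, and let $\gamma=\alpha+b$. Then $\int_AZ=I_O(\gamma)$ and $\var(b)\le\sum_l\Per_{\v_l}(A)$. The function $\alpha$ is bounded and convex on a convex set and zero elsewhere, so its variation on every line is at most $C$, and $\var(\alpha)\le C$. If $\gamma'$ corresponds to $A'$, then $\|\gamma-\gamma'\|_{L^1}=|A'\setminus A|$. We may therefore take $\Gamma=\|Z\|_{L^1}+C\sup_O(\Gamma_1(O)+\Gamma_2(O))$.
\end{proof}

\subsection{Proof of the upper bounds in Theorems \ref{thm:main} and \ref{thm:logs}}

Given Proposition \ref{prop:noise}, the argument is deterministic. Dividing $Z$ by $\Gamma$, we assume that $\Gamma=1$, and we bound $X$ uniformly over $\Psi\in\calM$. Multiplying back by $\Gamma$ and taking expectations then gives the theorems.

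Every $A\subset Q$ has $\Per_\v(A)\le2/\Delta\le n$. Thus \eqref{eq:noise_per} gives, for all $\u$ and $t$,
\begin{align}
\label{eq:sup}
|X(\u,t)|\le C_1n^{-1/2}.
\end{align}
This settles the case $p=\infty$.

Let $X_\delta$ be the convolution of $X$ with $\kappa_\delta$ in the variable $t$. Then $X_\delta(\u,t)=\la Z,f\ra$, where
\begin{align}
f=\int\kappa_\delta(t-t')\,\mathbf 1_{A(\u,t')}\,dt'.
\end{align}
We have $0\le f\le1$, and $f(\x)=\mathbf 1_{A(\u,t)}(\x)$ unless $|t-\psi_\u(\x)|\le\delta$. Since $\|Z\|_{L^1}\le1$, Minkowski's inequality gives
\begin{align}
\label{eq:smoothing}
\|X-X_\delta\|_{L^p(\mu)}\le(2\delta)^{1/p}.
\end{align}
The sets $A(\u,t')$ are nested, and $|\partial_\v f|=\kappa_\delta(t-\psi_\u)|\partial_\v\psi_\u|$ on $Q$. Therefore
\begin{align}
\int\kappa_\delta(t-t')\Per_\v(A(\u,t'))\,dt'=\Delta^{-1}\|f(\cdot+\Delta\v)-f\|_{L^1(\R^d)}\le C+\Lambda_\delta(\u,t;\v),
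\end{align}
where the constant accounts for the jumps of $f$ on $\partial Q$. By \eqref{eq:noise_per} and Jensen's inequality,
\begin{align}
\label{eq:pointwise}
|X_\delta|\le n^{-1}\omega_1(C+\Lambda_\delta).
\end{align}
When $d\ge3$, taking $m=2$ also gives
\begin{align}
\label{eq:pointwise2}
|X_\delta(\u,t)|\le Cn^{-1}\Big(1+\sup_{\v\perp\u}\Lambda_\delta(\u,t;\v)\Big)^{1/2}.
\end{align}

\paragraph{The case $p\le4k$.} As $\mu$ is finite, it suffices to treat $p=4k$. Take $\delta=n^{-p}$, so that \eqref{eq:smoothing} is at most $C/n$. By \eqref{eq:pointwise}, $|X_\delta|\le Cn^{-1}(1+\Lambda_\delta)^{1/2}\log n$. The second bound in \eqref{eq:strong} then gives
\begin{align}
\|X_\delta\|_{L^{4k}(\mu)}\le Cn^{-1}(\log n)^{1+(k-1)/(4k)},
\end{align}
which proves the upper bound in \eqref{eq:sub}. If $d\ge3$, then \eqref{eq:pointwise2} and the first bound in \eqref{eq:strong} give $\|X_\delta\|_{L^4(\mu)}\le C/n$. This proves the upper bound in Theorem \ref{thm:logs}.

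\paragraph{The case $4k<p<\infty$.} Fix $\beta$ with $2<\beta<p/(2k)$, and let $\tau_0=C_2n^{-1/2}\log n$ for a large constant $C_2$. We claim that, for $\tau_0\le\tau\le C_1$,
\begin{align}
\label{eq:implication}
|X_\delta|>\tau n^{-1/2}\quad\Longrightarrow\quad\Lambda_\delta>cn\tau^\beta.
\end{align}
Indeed, \eqref{eq:pointwise} and subadditivity give $\omega_1(\Lambda_\delta)>\tau\sqrt n-C\log n\ge\tau\sqrt n/2$. With $x=\Lambda_\delta/n$, this says that $\sqrt x\log(e+1/x)>\tau/2$. If $x\le1$, the left side is at most $Cx^{1/\beta}$, and the claim follows. If $x>1$, it follows from $\tau\le C_1$.

Let $\delta_j=2^{-j}n^{-2}$, $Y_0=X_{\delta_0}$, and $Y_j=X_{\delta_j}-X_{\delta_{j-1}}$ for $j\ge1$. We will show that, for $\tau_0\le\tau\le C_1$,
\begin{align}
\label{eq:tail}
\mu\{|Y_j|>2\tau n^{-1/2}\}\le C2^{-j}n^{-2k}\tau^{-2k\beta}(1+j+|\log\tau|)^{k-1}.
\end{align}
We apply Theorem \ref{thm:geometry} with $\lambda=cn\tau^\beta$. For $\delta\ge\delta_j$, we then have $\ell\le C(1+j+|\log\tau|)$. When $j=0$, \eqref{eq:tail} follows from \eqref{eq:implication} and \eqref{eq:weak}.

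Suppose that $j\ge1$ and $|Y_j(\u,t)|>2\tau n^{-1/2}$. By \eqref{eq:implication}, $\Lambda_\delta(\u,t)>\lambda$ for one of $\delta=\delta_j$, $\delta=\delta_{j-1}$. Furthermore, $Y_j(\u,t)$ is an average of differences $X(\u,t')-X(\u,t'')$, with $t'$ and $t''$ within $2\delta_j$ of $t$. So \eqref{eq:noise_vol} gives
\begin{align}
|Y_j|\le n^{-1/2}M_{\delta_j}^{1/3}+n^{-1},
\end{align}
and hence $M_{\delta_{j-1}}\ge M_{\delta_j}\ge\tau^3$. By \eqref{eq:weak_volume}, the measure in \eqref{eq:tail} is at most
\begin{align}
C2^{-j}n^{-2}\tau^{-3}(n\tau^\beta)^{-2(k-1)}(1+j+|\log\tau|)^{k-1}.
\end{align}
Since $\tau^{-3}\le C\tau^{-2\beta}$, this proves \eqref{eq:tail}.

By \eqref{eq:sup}, $|Y_j|\le2C_1n^{-1/2}$. Integrate \eqref{eq:tail} against $\tau^{p-1}d\tau$, using $p>2k\beta$, and use the finiteness of $\mu$ for $\tau<\tau_0$. This gives
\begin{align}
\|Y_j\|_{L^p(\mu)}\le C\frac{\log n}{n}+C\left(2^{-j}(1+j)^{k-1}\right)^{1/p}n^{-1/2-2k/p}.
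\end{align}
Sum over $0\le j\le J=\lceil p\log_2n\rceil$, and apply \eqref{eq:smoothing} with $\delta=\delta_J$. We obtain
\begin{align}
\|X\|_{L^p(\mu)}\le C\frac{(\log n)^2}{n}+Cn^{-1/2-2k/p}.
\end{align}
The second term dominates because $p>4k$. This proves the upper bound in \eqref{eq:super}.

\subsection{Proof of Proposition \ref{prop:universal}}

We choose signs block by block, much as in the Wasserstein lower bound of \cite{lager}. Let $b(\x)=\prod_i\zeta(x_i)$, where $\zeta\ge0$ is smooth, compactly supported in $(0,2)$, symmetric about $1$, and positive at $1$. Scale $\zeta$ so that $\|\nabla^2b\|\le1/2$. The integrals of $\nabla b$ over the $2^d$ unit cubes in $(0,2)^d$ are the vectors $c(\pm1,\dots,\pm1)$, with every sign pattern occurring.

There is a subcube of $Q$ on which $|\nabla h|\ge c$. Choose in it $cn^d$ disjoint blocks of $2\times\cdots\times2$ voxels, with lower corners $\x_j$, and let $b_j(\x)=n^{-2}b(n(\x-\x_j))$. For any signs $a_j$, the map
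\begin{align}
\Psi(\x)=\x+\sum_ja_j\nabla b_j(\x)
\end{align}
is the gradient of a smooth convex function and lies in $\calM$. Uniformly in $\x\in Q$ and in the signs,
\begin{align}
h(\Psi(\x))-h(\x)=\sum_ja_jg_j(\x)+o(1/n),\qquad g_j=\la\nabla h(\x_j),\nabla b_j\ra.
\end{align}
The integral of $g_j$ over some voxel is at least $cn^{-d-1}$, so $\EE|\la Z,g_j\ra|\ge cn^{-d-1}$. Take $a_j=\sign\la Z,g_j\ra$. Since $\EE\la Z,h\ra=0$, we obtain $\EE\la\Psi_\sharp Z,h\ra\ge c/n$, as required.

\subsection{Proof of the lower bounds in Theorem \ref{thm:main}}

The lower bound in \eqref{eq:sub} follows from \eqref{eq:moment} and the preceding construction. For \eqref{eq:super}, fix a unit vector $\u_0\in\calU$. Use orthonormal coordinates $(s,\y)$ centered at the center of $Q$, with the $s$-axis along $\u_0$. Let $\rho=\epsilon/8$, so that the cylinder $K=\{|s|\le\rho,\ |\y|\le\rho\}$ lies in $Q$.

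Choose a smooth odd function $\theta$ with $0<\theta'\le1$, $\theta'=n^{-2}$ on $[-\rho,\rho]$, and $\theta'=1$ outside $[-2\rho,2\rho]$. Let $\Psi^0(s,\y)=(\theta(s),\y)$. Fix non-zero functions $\zeta\in C_c^\infty((-\rho,\rho))$ and $b\in C_c^\infty((0,1)^{d-1})$ with $b\ge0$. Put
\begin{align}
b_j(s,\y)=n^{-2}\zeta(s)\,b(n\y-j),\qquad\Psi=\Psi^0+\sum_ja_j\nabla b_j,\qquad a_j=\sign\la Z,\partial_sb_j\ra.
\end{align}
The sum is over those $j\in\mathbb Z^{d-1}$ for which $b_j$ is supported in $K$. There are at least $cn^{d-1}$ of them, and their supports are disjoint.

Let $D=\mathrm{diag}(n,1,\dots,1)$. On $K$, the matrix $D(\nabla\Psi^0)D$ is the identity, while $D(\nabla^2b_j)D$ has blocks $\zeta''b$, $\zeta'\nabla b$ and $\zeta\nabla^2b$. After multiplying $b$ by a small constant, independent of $n$, the latter matrix has norm at most $1/2$. Thus $\nabla\Psi$ is symmetric and positive definite everywhere. The displacement is at most $2\rho+C/n\le\epsilon$. So $\Psi$ lies in $\calM$ and is the gradient of a smooth convex function.

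The support of $\partial_sb_j$ meets at most $Cn$ voxels. Considering the voxels that meet the middle half of a slab on which $\zeta'\ge c$ shows that the absolute values of the voxel integrals of $\partial_sb_j$ sum to at least $cn^{-d-1}$. By \eqref{eq:variance} and the Cauchy--Schwarz inequality,
\begin{align}
\label{eq:column}
\EE|\la Z,\partial_sb_j\ra|\ge cn^{-d-3/2}.
\end{align}

Now let $\u\in\calU$ be a unit vector with $|\u-\u_0|\le n^{-2}$. On $K$, both $\psi_\u$ and $\psi^0_\u$ take values in a deterministic interval $I_\u\subset[-R,R]$ of length $Cn^{-2}$. Off $K$, they agree. If $X^0$ is the function associated with $\Psi^0$, it follows that
\begin{align}
\int_{I_\u}(X^0-X)(\u,t)\,dt=\la Z,\psi_\u-\psi_\u^0\ra\ge\sum_j|\la Z,\partial_sb_j\ra|-Cn^{-3}\|Z\|_{L^1}.
\end{align}
Since $\EE X^0=0$, \eqref{eq:column} gives $\int_{I_\u}\EE|X|\,dt\ge cn^{-5/2}$. Hence the average of $\EE|X|$ over the set $\{(\u,t):|\u-\u_0|\le n^{-2},\ t\in I_\u\}$ is at least $cn^{-1/2}$. This set has $\mu$-measure at least $cn^{-2k}$, and H\"older's inequality gives the lower bound in \eqref{eq:super}.

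\subsection{Proof of the lower bound in Theorem \ref{thm:logs}}

Let $d=2$ and $\nu=\sqrt{\log n}/n$. Let $h$ solve $-\mathrm{div}\,\nabla h=Z-\int_QZ$ on the torus. The Fourier coefficients of $Z$ satisfy $\EE|\widehat Z(j)|^2\ge cn^{-2}$ for $|j|\le n/2$, so $\EE\|\nabla h\|_{L^2}^2\ge c\nu^2$. The gradient of the Green's function is $O(1/|\x|)$, so the identity in \eqref{eq:variance} gives $\EE|\nabla h(\x)|^2\le C\nu^2$ for every $\x$. As $\nabla h(\x)$ is Gaussian, $\EE\|\nabla h\|_{L^4}^4\le C\nu^4$.

Take $g$ from (S4), and let $g_0=g-\int_Qg$. H\"older's inequality on the set $\{g\ne h\}$ gives
\begin{align}
\la Z,g_0\ra=\int_Q\la\nabla h,\nabla g\ra\ge\|\nabla h\|_{L^2}^2-CM^{-2}\|\nabla h\|_{L^4}^4.
\end{align}
If $M$ is a large constant multiple of $\nu$, then $\EE\la Z,g_0\ra\ge c\nu^2$. Mollifying, we may assume that $g_0$ is smooth. For a unit vector $\v\in\calU$, the map $\Psi(\x)=\x+(\epsilon/2M)g_0(\x)\v$ lies in $\calM$, and $\EE\la Z,\psi_\v\ra\ge c\nu$. The result follows from \eqref{eq:moment}.

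\subsection{Proof of Proposition \ref{prop:general}}

After relabeling the coordinates, there is a unit vector $\v\in\calU$ with $v_1\ge d^{-1/2}$. Let $b\ne0$ be smooth and supported in $(3/8,5/8)^d$, with $0\le b\le1/8$ and $|\nabla b|\le1/2$. Define
\begin{align}
\Psi_1(\x)=\x+\frac1n\sum_j\sign(\xi_j)\,b(n\x-j)\,\e_2,\qquad
\Psi_2(\x)=\x-\frac\epsilon2\sin(2\pi nx_2)\,\e_1.
\end{align}
Then $\Psi=\Psi_2\circ\Psi_1$ is an $\epsilon$-deformation, and
\begin{align}
\EE\la Z,\psi_\v\ra=\frac{\epsilon v_1}{4}\sqrt{\frac2\pi}\int_Q\big[\sin2\pi(x_2-b(\x))-\sin2\pi(x_2+b(\x))\big]\,d\x+O(1/n).
\end{align}
The integral is a positive constant, because $\sin2\pi x$ is decreasing on $[1/4,3/4]$. The result follows from \eqref{eq:moment}.

\section{Proofs from Section \ref{sec:geometry}}
\label{sec:proofs_geometry}

\subsection{Two consequences of monotonicity}

Fix $\Psi\in\calM$. For each unit vector $\v$, the function $\psi_\v$ is increasing on lines parallel to $\v$, with values in $[-R,R]$. Changing variables on each line shows that, for measurable $w\ge0$,
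\begin{align}
\label{eq:line}
\int_Qw(\psi_\v)\,\partial_\v\psi_\v\,d\x\le C\int_{-R}^Rw.
\end{align}
Similarly, for orthonormal $\u,\v$, the map $(\psi_\u,\psi_\v)$ is strictly monotone, and hence injective, on each plane parallel to $\u$ and $\v$. Its Jacobian is $J=\partial_\u\psi_\u\,\partial_\v\psi_\v-\partial_\v\psi_\u\,\partial_\u\psi_\v$, and the area formula gives
\begin{align}
\label{eq:plane}
\int_Qw(\psi_\u,\psi_\v)\,|J|\,d\x\le C\int_{[-R,R]^2}w.
\end{align}
Bounds of this type for monotone maps are classical; see \cite{alberti}.

\begin{lem}
\label{lem:offdiagonal}
For orthonormal $\u,\v$, real $t$, and any positive continuous function $w$ on $[-R,R]$,
\begin{align}
\Lambda_\delta(\u,t;\v)^2\le C\int_Q\kappa_\delta(t-\psi_\u)\left[\partial_\v\psi_\v+\frac{\|w\|_{L^1}}{w(\psi_\v)}\right]d\x.
\end{align}
\end{lem}

\begin{proof}
Write $\partial_\v\psi_\u=a+b$ and $\partial_\u\psi_\v=a-b$. The symmetric part of $\nabla\Psi$ is positive semidefinite, so $a^2\le\partial_\u\psi_\u\,\partial_\v\psi_\v$. Consequently $J=\partial_\u\psi_\u\,\partial_\v\psi_\v-a^2+b^2\ge b^2$, and
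\begin{align}
|\partial_\v\psi_\u|\le(\partial_\u\psi_\u\,\partial_\v\psi_\v)^{1/2}+J^{1/2}.
\end{align}
Integrate against $\kappa_\delta(t-\psi_\u)$, and apply the Cauchy--Schwarz inequality to each term. It remains to observe that, by \eqref{eq:line} and \eqref{eq:plane},
\begin{align}
\int_Q\kappa_\delta(t-\psi_\u)\,\partial_\u\psi_\u\le C,\qquad
\int_Q\kappa_\delta(t-\psi_\u)\,w(\psi_\v)\,J\le C\|w\|_{L^1}.
\end{align}
\end{proof}

Let $\Pi$ be the orthogonal projection onto $\calU$. Let $\calR$ be the Radon transform on $\calU$, so that $(\calR g)(\u,t)$ is the integral of $g$ over $\{\y\in\calU:\la\y,\u\ra=t\}$. For an integrable function $q\ge0$ on $Q$, define a function on $\calU$ by
\begin{align}
G_\delta[q](\y)=\int_Q\phi_\delta(\y-\Pi\Psi(\x))\,q(\x)\,d\x.
\end{align}
It has the same integral as $q$, and
\begin{align}
(\calR G_\delta[q])(\u,t)=\int_Q\kappa_\delta(t-\psi_\u)\,q\,d\x.
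\end{align}
Put $g_0=G_\delta[1+\mathrm{div}\,\Psi]$. Since $0\le\partial_\v\psi_\v\le\mathrm{div}\,\Psi$, Lemma \ref{lem:offdiagonal} with $w=1$ and \eqref{eq:line} give
\begin{align}
\label{eq:first}
\sup_{\v\perp\u}\Lambda_\delta(\u,t;\v)^2\le C(\calR g_0)(\u,t),\qquad\|g_0\|_{L^1}\le C.
\end{align}
This proves the first bound in \eqref{eq:strong}.

\subsection{Hyperplanes containing a given flat}

We identify $(\u,t)$ with the corresponding oriented hyperplane in $\calU$. Fix $0<r\le1$, and define
\begin{align}
L=\log(e/r),\qquad U=(\Lambda_\delta^2-C_0Lr/\delta)_+,
\end{align}
where $C_0$ is a sufficiently large constant. The subtracted term lets us discard the $r$-neighborhood of any flat, in the manner of the two-ends reduction of \cite{wolff}.

\begin{lem}
\label{lem:flat}
For every non-empty affine subspace $E\subset\calU$ of codimension at least $2$, there is a function $g_E\ge0$ on $\calU$ such that $U\le C\,\calR g_E$ at every hyperplane containing $E$, and
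\begin{align}
\label{eq:potential}
\int_\calU\frac{g_E(\y)}{\dist(\y,E)}\,d\y\le CL.
\end{align}
\end{lem}

\begin{proof}
Let $E^\perp\subset\calU$ be the space of vectors normal to $E$, with orthonormal basis $(\v_i)$. On $Q$, define
\begin{align}
D=\dist(\Pi\Psi,E),\qquad T=\sum_i\partial_{\v_i}\psi_{\v_i}.
\end{align}
Thus $T$ is the trace over $E^\perp$ of the symmetric part of $\nabla\Psi$. On the set $\{D\le\rho\}$, each $\psi_{\v_i}$ lies in a fixed interval of length $2\rho$. So \eqref{eq:line} gives
\begin{align}
\label{eq:growth}
\int_{\{D\le\rho\}}T\le C\min\{\rho,1\}\quad(\rho>0),\qquad\text{and hence}\qquad\int_{\{D>r\}}\frac TD\le CL,
\end{align}
by summing over dyadic values of $D$.

Let $(\u,t)$ contain $E$, so that $\u\in E^\perp$. Since $\dim E^\perp\ge2$, there is a unit vector $\v\in E^\perp$ orthogonal to $\u$. Let $s_0$ be the constant value of $\la\cdot,\v\ra$ on $E$. Then $\partial_\v\psi_\v\le T$ and $|\psi_\v-s_0|\le D$. Apply Lemma \ref{lem:offdiagonal} with $w(s)=1/(|s-s_0|+r)$, for which $\|w\|_{L^1}\le CL$. We obtain
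\begin{align}
\Lambda_\delta(\u,t)^2\le C\int_Q\kappa_\delta(t-\psi_\u)\,[T+L(D+r)]\,d\x.
\end{align}
By \eqref{eq:growth} and the bound $\kappa_\delta\le C/\delta$, the set $\{D\le r\}$ contributes at most $C_0Lr/\delta$. This fixes $C_0$. Therefore $U(\u,t)\le C(\calR g_E)(\u,t)$, where
\begin{align}
g_E=G_\delta\big[(T+LD)\mathbf 1_{\{D>r\}}\big].
\end{align}

For $\z\in\calU\setminus E$, we have
\begin{align}
\int_\calU\frac{\phi_\delta(\y-\z)}{\dist(\y,E)}\,d\y\le\frac{C}{\dist(\z,E)}.
\end{align}
This is clear if $\dist(\z,E)\ge2\delta$. Otherwise the integral is at most $C/\delta$, because $E$ has codimension at least $2$. The left side of \eqref{eq:potential} is therefore at most $C\int_{\{D>r\}}(T/D+L)$, which is at most $CL$ by \eqref{eq:growth}.
\end{proof}

We iterate this bound with a formula of Blaschke--Petkantschin type. Such formulas were used by Drury \cite{drury} to compute integer moments of Radon transforms; in the plane, the computation reduces to an energy integral of the kind used by Kaufman \cite{kaufman}. Here the function being transformed changes at each step, according to the flat already chosen.

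\begin{lem}
\label{lem:moments}
For every integrable $h\ge0$ on $\calU$,
\begin{align}
\label{eq:moments}
\int U^{k-1}\,\calR h\,d\mu\le CL^{k-1}\|h\|_{L^1},
\end{align}
with the convention that $U^0=1$.
\end{lem}

\begin{proof}
For a flat $E\subset\calU$ of codimension $j+1$, let $\Av_E$ denote the average over hyperplanes containing $E$, with the normal distributed uniformly on the unit sphere of $E^\perp$. For $\y\notin E$, let $E\vee\y$ be the affine span of $E$ and $\y$. If $j\ge1$, then for all non-negative functions $g$ on $\calU$ and $W$ on hyperplanes,
\begin{align}
\label{eq:bp}
\Av_E[W\,\calR g]=c_j\int_\calU\frac{g(\y)}{\dist(\y,E)}\,\Av_{E\vee\y}[W]\,d\y.
\end{align}
To see this, write $\y=\z+\rho\w$, with $\z\in E$, $\rho>0$ and $\w$ a unit vector in $E^\perp$. Lebesgue measure on $\calU$ is $\rho^j\,d\rho\,d\w\,d\z$. On the hyperplane with normal $\u$, it is $\rho^{j-1}\,d\rho\,d\w\,d\z$, with $\w$ restricted to be orthogonal to $\u$. The uniform distribution on orthonormal pairs $(\u,\w)$ in $E^\perp$ can be generated by choosing either vector first, and exchanging the order gives \eqref{eq:bp}.

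We claim that $\Av_E[U^j]\le(CL)^j$ whenever $E$ has codimension $j+1$. This is trivial for $j=0$. For $j\ge1$, Lemma \ref{lem:flat}, \eqref{eq:bp} and induction give
\begin{align}
\Av_E[U^j]\le C\Av_E[U^{j-1}\calR g_E]\le C(CL)^{j-1}\int_\calU\frac{g_E(\y)}{\dist(\y,E)}\,d\y\le(CL)^j.
\end{align}
A point has codimension $k$. By Fubini's theorem, therefore,
\begin{align}
\int U^{k-1}\,\calR h\,d\mu\le\int_\calU h(\y)\,\Av_{\{\y\}}[U^{k-1}]\,d\y\le CL^{k-1}\|h\|_{L^1}.
\end{align}
\end{proof}

\subsection{Proof of Theorem \ref{thm:geometry}}

First take $r=\delta^2$. Then $Lr/\delta\le C$, so $\Lambda_\delta^2\le C+U$. By \eqref{eq:first} and \eqref{eq:moments},
\begin{align}
\int\Lambda_\delta^{2k}\,d\mu\le C\int(1+U^{k-1})\,\calR g_0\,d\mu\le C\log^{k-1}(e/\delta).
\end{align}
This completes the proof of \eqref{eq:strong}.

Next take $r=c\min\{1,\lambda^2\delta\}^2$. Since $Lr\le2\sqrt r$, a small choice of $c$ ensures that $C_0Lr/\delta\le\lambda^2/2$. Then $U\ge\lambda^2/2$ on $\{\Lambda_\delta>\lambda\}$, and $L\le C\ell$. So \eqref{eq:moments} gives
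\begin{align}
\int_{\{\Lambda_\delta>\lambda\}}\calR h\,d\mu\le C\lambda^{-2(k-1)}\ell^{k-1}\|h\|_{L^1}.
\end{align}
If $h=g_0$, then $\calR h\ge c\lambda^2$ on the domain of integration, by \eqref{eq:first}. This proves \eqref{eq:weak}. If $h=G_{4\delta}[1]$, then $\|h\|_{L^1}=1$ and $\calR h\ge cM_\delta/\delta$, because $\kappa_{4\delta}\ge c/\delta$ on $[-2\delta,2\delta]$. This proves \eqref{eq:weak_volume}.

\section{Conclusion}
\label{sec:conclusion}

Robustness to noise and robustness to deformations do not together imply robustness to deformed noise. For the Volterra and sliced Volterra distances, monotonicity of the deformation is enough to restore it. The rate also bears on the choice of $p$. Larger values make the bound \eqref{eq:leeb} more concave in the size of the deformation. Up to $p=4k$ this costs at most a logarithmic factor in robustness to deformed noise, and beyond that value it costs a power of $n$.

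Some questions remain open. We have not determined the correct power of $\log n$ when $d=2$ and $p\le4k$, or when $d\ge3$ and $4<p\le4k$. We have treated $\epsilon$ as fixed, and the joint dependence on $\epsilon$ and $n$ would be of interest for deformations of a few voxels. Finally, our noise is constant on voxels. The corresponding problem for empirical measures requires control of the sets $A(\u,t)$ at individual points, which perimeter bounds alone do not provide.

\end{document}
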